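# A Sharp Threshold for the Curse of Dimensionality in Stochastic Bandits for Quasiconvex Nondegenerate Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stochastic bandits on $\mathbb R^d$ whose loss $f$ has convex sublevel sets and is nondegenerate, meaning that
$$\lambda\|x-x^*\|^q\le f(x)-f(x^*)\le L\|x-x^*\|^q .$$
For general nondegenerate losses, Liu, Shu and Wang proved upper and lower regret bounds that are exponential in the dimension. Their hard instances have several local minima. We determine when this curse of dimensionality survives for quasiconvex losses. Let $K=(L/\lambda)^{1/q}$.

1. If $1<K<\sqrt2$, the minimax regret is $\widetilde\Theta(d\sqrt T)$, the same as for quadratic losses.
2. If $K\ge\sqrt2$, it is $\big(1+\tfrac14(\sqrt{K^2-1}-1)^2\big)^{d/4}\sqrt T$, up to a factor $\mathrm{poly}(d)\log T$.

The regret is therefore exponential in $d$ if and only if $K>\sqrt2$. Below the threshold our algorithm uses $O(\log T)$ batches, independently of $d$, and we prove that no smaller dimension-free order is possible.

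## 1 Introduction

A two-sided growth condition around the minimizer is enough for $\sqrt T$ regret, even when the loss is discontinuous. This was shown by Liu, Shu and Wang [1]. Their Geometric Narrowing (GN) algorithm has regret $\widetilde O(A_+^d\sqrt T)$ in doubling dimension $d$, where their proof gives $A_+\ge16$. They also prove a lower bound of order $2^{d/2}\sqrt T$ in $(\mathbb R^d,\|\cdot\|_\infty)$. We ask how far the upper bound can be improved when the loss has a single basin, and we answer this question in Euclidean space.

### 1.1 Quasiconvex Nondegenerate Functions

Fix $L>\lambda>0$ and $q\ge1$, and let $\|\cdot\|$ be the Euclidean norm. A function is *quasiconvex* if all its sublevel sets are convex. Let $\mathcal Q_d$ be the class of quasiconvex Borel functions $f:\mathbb R^d\to\mathbb R$ that have a minimizer $x^*$ with $\|x^*\|\le1$ and satisfy
$$\lambda\|x-x^*\|^q\le f(x)-f^*\le L\|x-x^*\|^q\qquad\text{for all }x,\tag{1}$$
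where $f^*=f(x^*)$. There are two reasons to consider this class.

- **Single-peaked revenue.** The motivating application of [1] is revenue that rises and then falls with the price. For several products, quasiconvexity of the loss says that this happens along every line of prices.
- **Distorted convex losses.** Suppose $g$ is strongly convex and smooth with minimum zero, and $\varphi$ is nondecreasing with $\varphi(t)\asymp t$. Then $\varphi\circ g$ is quasiconvex and nondegenerate, although it may have jumps and plateaus.

The "bitten apple" instances of [1] have a spurious local minimum at the origin, so they give no lower bound for this class.

### 1.2 The Batched Bandit Setting

At time $t=1,\dots,T$, a policy $\pi$ pulls an arm $x_t\in\mathbb R^d$ and receives $f(x_t)+\xi_t$. The noise is i.i.d., mean-zero and 1-sub-Gaussian. In the lower bounds it is standard Gaussian. The policy knows $\lambda,L,q,d,T$, but not $f^*$. Its regret is
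$$R^\pi(T)=\sum_{t=1}^T\big(f(x_t)-f^*\big).$$
An $M$-batch policy sees its observations only at $M$ communication points, the last of which is $T$. It may choose each point using the observations received earlier.

Throughout, $d\ge1$ and $T\ge3$. The letters $c,C$ denote positive constants that depend only on $\lambda,L,q$.

### 1.3 Our Results

Define
$$K=(L/\lambda)^{1/q},\qquad w=\tfrac12\max\big\{\sqrt{K^2-1}-1,\,0\big\},\qquad A=\sqrt{1+w^2}.$$
Then $A>1$ exactly when $K>\sqrt2$, and
$$K^2=(1+2w)^2+1\qquad\text{whenever }K\ge\sqrt2.\tag{2}$$

We give two algorithms, Chord Narrowing (CN) and Cap Elimination (CE). Both bounds below hold for every $f\in\mathcal Q_d$, in expectation and with probability at least $1-1/T$.

**Theorem 1.** *If $K<\sqrt2$, then $R^{CN}(T)\le C\,d\sqrt T\log T$, and CN uses at most $C\log T$ batches.*

**Theorem 2.** *If $K\ge\sqrt2$, then $R^{CE}(T)\le(2d)^C A^{d/2}\sqrt T\log T$.*

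Our main lower bound matches both theorems.

**Theorem 3.** *For every $K>1$ and every policy $\pi$, there is a continuous $f\in\mathcal Q_d$ on which*
$$\mathbb E R^\pi(T)\ge c\min\big\{T,\ \max\{d,A^{d/2}\}\sqrt T\big\}.$$

**Corollary 1.** *Regret $\mathrm{poly}(d,\log T)\sqrt T$ is attainable on $\mathcal Q_d$ if and only if $L/\lambda\le2^{q/2}$.*

We also prove a communication lower bound.

**Theorem 4.** *For every $K>1$ and every $M$-batch policy $\pi$, there is $f\in\mathcal Q_d$ on which $\mathbb E R^\pi(T)\ge c^M\,T^{1-qM/d}$.*

At $d=\lceil\log T\rceil$ the right side is at least $(ce^{-q})^MT$. This gives the following.

**Corollary 2.** *Suppose policies attain regret $\mathrm{poly}(d,\log T)\sqrt T$ on $\mathcal Q_d$ for all $d$, using a number $M(T)$ of batches that does not depend on $d$. Then $M(T)=\Omega(\log T)$.*

**Remark 1.** Our algorithms only pull arms of norm at most $81K$, so all the results also hold with this compact ball as the arm set. The upper bounds do need room around $x^*$, as do those discussed in [8].

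### 1.4 Implications of Our Results

Take quadratic growth, $q=2$. At $L/\lambda=1.99$ the regret is of order $d\sqrt T$ up to a logarithm. At $L/\lambda=2.01$ it is exponential in $d$. At $L/\lambda=10$ it is $2^{d/4}\sqrt T$ up to a factor $\mathrm{poly}(d)\log T$.

The threshold comes from quasiconvexity, as the following comparison in Euclidean space shows.

| Nondegenerate losses | Regret is exponential in $d$ |
|---|---|
| arbitrary | for every $K>1$ (Remark 2, following [6]) |
| quasiconvex | exactly for $K>\sqrt2$ (this paper) |
| convex | never [7] |

Corollary 2 shows that $O(\log\log T)$ batches, with a dimension-free constant, are incompatible with regret polynomial in $d$. This is consistent with [1], where the number of batches of GN grows linearly in $d$.

### 1.5 Challenges and Our Approach

Each sublevel set lies between two balls of radii $\rho$ and $K\rho$ centered at $x^*$. It therefore has a chord of length at least $2\rho$. The midpoint of any such chord is within $\sqrt{K^2-1}\,\rho$ of $x^*$. For $K<\sqrt2$ the midpoint lies well inside the inner ball, so we can lower the level and repeat.

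The first difficulty is finding the chord. Membership in a sublevel set cannot be decided from noisy values when $f$ has a plateau near that level. We observe that a noisy comparison is an *exact* membership query to a *random* sublevel set. The expected gauge of this random set is convex and has a bounded unbiased estimator, so convex optimization applies.

For the lower bound we use an *ice-cream cone* construction. The sublevel sets are neighborhoods of the convex hull of a known ball and a hidden apex, and the minimizer sits at the apex. The cone is invisible from almost every direction. Identity (2) says how large the known ball can be without violating (1).

The last difficulty is to match the base $A$, since the candidates for $x^*$ may form a set of any shape. We show that every distribution on candidates can be cut as efficiently as the uniform distribution on a ball, up to polynomial factors. The proof uses the isodiametric inequality.

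### 1.6 Related Works

The closest work is [1]. To our knowledge, its bound for GN was the best available for $\mathcal Q_d$. It builds on optimistic optimization [2] and on batched Lipschitz and finite-armed bandits [3, 4]. Cabello and Giannopoulos [5] study noiseless search under (1) with $q=1$, measuring path length, and obtain exponential bounds with different bases. Singer and Vondrák [6] use concentration to hide a minimizer behind small oracle errors. None of these works imposes convex sublevel sets.

For convex losses, regret $\mathrm{poly}(d,\log T)\sqrt T$ is attainable [7]; see [10] for recent lower bounds. For smooth strongly convex losses the rate is $d\sqrt T$ up to logarithms [8, 9]. For $q=2$, the $d\sqrt T$ term in Theorem 3 is essentially Shamir's bound for quadratics [8]. Work on quasiconvex losses includes unimodal bandits on intervals and graphs [11], normalized gradient methods [12], and comparison oracles for smooth functions [13].

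We borrow several ideas. Turning membership queries into values of a convex function is standard [14], and radial reformulations appear in [15]. The one-point gradient estimator is from [16]. Lemma 2 is in the spirit of ring separators [17] and of the well-separated groups in [18], but we need the sharp exponential base. Revealing a hard instance a few layers per round goes back to Nemirovski [19].

**Paper Organization.** Section 2 collects notation and standard tools. Section 3 presents the algorithms and proves Theorems 1 and 2. Section 4 proves Theorems 3 and 4.

## 2 Preliminaries

Write $\mathbb B(x,r)$ for the closed ball, and put $\ell=\log T$. For $\tau\ge f^*$, let
$$S_\tau=\{x:f(x)\le\tau\},\qquad\rho(\tau)=\big((\tau-f^*)/L\big)^{1/q}.$$
By (1),
$$\mathbb B(x^*,\rho(\tau))\subseteq S_\tau\subseteq\mathbb B(x^*,K\rho(\tau)).\tag{3}$$

**Definition 1 (Valid state).** Let $0<\delta\le1$. A triple $(x,\tau,r)$ with $0<r\le20$ is *$\delta$-valid* if $\mathbb B(x,\delta r)\subseteq S_\tau$ and $\rho(\tau)\le r$. We call $r$ its *scale*.

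A valid state has $\|x-x^*\|\le Kr$. The next proposition converts pull counts into regret.

**Proposition 1.** *Suppose each pull is assigned a scale $r$ and lies in $\mathbb B(x^*,4Kr)$. Suppose also that, for each $j\in\mathbb Z$, at most $N4^{qj}$ pulls have scale in $(2^{-j-1},2^{-j}]$. Then $T$ pulls incur regret at most $C\sqrt{NT}$.*

*Proof.* The regret is at most $C\sum_j\min\{T2^{-qj},N2^{qj}\}$. Splitting the sum where the two terms cross leaves two geometric series, each at most $C\sqrt{NT}$. ∎

We use the following standard facts.

- **(F1)** [16] Let $g$ be convex and Lipschitz. Let $b$ and $\omega$ be uniform on the unit ball and the unit sphere, respectively. Then $g_\sigma(u)=\mathbb E\,g(u+\sigma b)$ has gradient $(d/\sigma)\,\mathbb E[g(u+\sigma\omega)\omega]$.
- **(F2)** [20] The average of $m$ independent centered vectors of norm at most $b$ has norm exceeding $\zeta$ with probability at most $2e^{-m\zeta^2/(2b^2)}$.
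- **(F3)** [21] Run projected gradient descent on a compact convex set $W$ of diameter at most $D$, with vectors $v_1,\dots,v_J$ of norm at most $G$ and step size $D/(G\sqrt J)$. Its iterates satisfy $\frac1J\sum_j\langle v_j,u_j-u\rangle\le DG/\sqrt J$ for all $u\in W$.
- **(F4)** (Isodiametric inequality.) A set of diameter at most $2t$ has volume at most that of a ball of radius $t$.

## 3 The Chord Narrowing and Cap Elimination Algorithms

Both algorithms start by pulling the origin $\lceil6\ell/L^2\rceil$ times. With probability at least $1-T^{-2}$, the sample mean $\hat f$ is within $L$ of $f(0)$. In that case $\tau_0=\hat f+(2^q+1)L$ satisfies $2\le\rho(\tau_0)\le5$. So the *initial state* $(0,\tau_0,5)$ is $\delta$-valid for every $\delta\le1/5$. This step costs regret at most $C\ell$.

If an algorithm ever reaches a scale outside $(0,20]$ or requests an arm outside $\mathbb B(0,81K)$, it pulls the origin for the remaining time. This never happens while the states are valid. It keeps the regret below $CT$ in all cases, so a failure event of probability $1/T$ adds only $C$ to the expected regret.

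### 3.1 Finding support points of a sublevel set

**Lemma 1.** *There is a routine $\mathrm{Support}_\delta(x,\tau,r;\theta)$, taking a $\delta$-valid state and a unit vector $\theta$, with the following properties.*

- *It uses at most $(2/\delta)^C$ batches.*
- *It makes a fixed number of pulls, between $cr^{-2q}$ and $(2/\delta)^Cd^2\ell^2r^{-2q}$, all in $\mathbb B(x^*,4Kr)$.*
- *If this number is at most $T$, then with probability at least $1-T^{-2}$ it returns a point $y$ with*
$$\|y-x^*\|\le K\rho(\tau)+\delta r,\qquad\langle y-x^*,\theta\rangle\ge\rho(\tau)-\delta r.\tag{4}$$

*Proof.* Let $h=\frac L2(\delta r/K)^q$. Since $q\ge1$, we have $\rho(\tau+2h)\le\rho(\tau)+\delta r/K$. Hence
$$S_{\tau+2h}\subseteq\mathbb B\big(x^*,K\rho(\tau)+\delta r\big).\tag{5}$$
For $s\in[\tau,\tau+2h]$, the convex set $D_s=(S_s-x)/r$ therefore satisfies $\mathbb B(0,\delta)\subseteq D_s\subseteq\mathbb B(0,3K)$. Its gauge
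$$\gamma_s(u)=\inf\{t>0:u/t\in D_s\}$$
is convex, positively homogeneous and $(1/\delta)$-Lipschitz. It is nonincreasing in $s$.

*Step 1: random sublevel sets.* To *probe* a point $u\in\mathbb B(0,3K)$, pull $x+ru$ exactly $n=\lceil10\ell/h^2\rceil$ times. Report "outside" if the sample mean exceeds $\tau+h$.

Let $\bar\xi$ be the mean noise in these pulls, and let $\Theta$ be $\tau+h-\bar\xi$ clipped to $[\tau,\tau+2h]$. Unless $|\bar\xi|>h$, which has probability at most $2T^{-5}$, the probe reports whether $u\notin D_\Theta$. We analyze the ideal run in which every probe does so. It agrees with the real run except with probability $2T^{-4}$. The levels $\Theta$ of different probes are i.i.d., and each is independent of the point probed.

The function $g(u)=\mathbb E\,\gamma_\Theta(u)$ is convex, positively homogeneous and $(1/\delta)$-Lipschitz. It satisfies $\gamma_{\tau+2h}\le g\le\gamma_\tau$. For $u\ne0$,
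$$\gamma_s(u)=\|u\|\left(\frac1{3K}+\int_{1/(3K)}^{1/\delta}\mathbb I\Big\{\frac{u}{t\|u\|}\notin D_s\Big\}\,\mathrm dt\right).$$
So one probe, with $t$ drawn uniformly from this interval, gives an unbiased estimate of $g(u)$ with values in $[0,\|u\|/\delta]$.

*Step 2: a convex program.* Let
$$a=\sup_{u\in D_\tau}\langle u,\theta\rangle\in[\delta,3K],\qquad W=\{u:\langle u,\theta\rangle=1,\ \|u\|\le3K/\delta\}.$$
Dividing a maximizer in the closure of $D_\tau$ by $a$ gives a point $u^*\in W$ with $g(u^*)\le1/a$. Set
$$\varepsilon=\frac{\delta}{36K^2},\qquad\sigma=\frac{\varepsilon\delta}4,\qquad\zeta=\frac{\varepsilon\delta}{24K},\qquad J=\Big\lceil\Big(\frac{48K}{\varepsilon\delta^2}\Big)^2\Big\rceil .$$
By (F1) and Step 1, for $u\in W$ one probe gives an unbiased estimate of $\nabla g_\sigma(u)$ with norm at most $4Kd/(\sigma\delta^2)$. By (F2), one batch of $m\le(2/\delta)^Cd^2\ell$ probes estimates this gradient within $\zeta$, except with probability $2T^{-5}$.

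Run $J$ steps of projected gradient descent on $W$ with these estimates, and let $\bar u$ be the average iterate. Accurate estimates have norm at most $2/\delta$. By convexity and (F3),
$$g_\sigma(\bar u)-g_\sigma(u^*)\le\frac{6K}\delta\Big(\frac{2}{\delta\sqrt J}+\zeta\Big)\le\frac\varepsilon2 .$$
Since $|g_\sigma-g|\le\varepsilon/4$, we obtain $g(\bar u)\le1/a+\varepsilon$.

*Step 3: the output.* One more batch of at most $(2/\delta)^C\ell$ probes estimates $g(\bar u)$ within $\varepsilon$, except with probability $2T^{-5}$. Add $2\varepsilon$ to this estimate and call the result $\hat g$. Then $g(\bar u)<\hat g\le1/a+4\varepsilon$. Return $y=x+r\bar u/\hat g$.

Since $\gamma_{\tau+2h}(\bar u/\hat g)<1$, we have $y\in S_{\tau+2h}$. So (5) gives the first inequality in (4). For the second,
$$\langle y-x,\theta\rangle=r/\hat g\ge r(a-4\varepsilon a^2)\ge ra-\delta r,$$
and $ra\ge\langle x^*-x,\theta\rangle+\rho(\tau)$ because $x^*+\rho(\tau)\theta\in S_\tau$.

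There are at most $T$ batches, so the total failure probability is at most $4T^{-4}\le T^{-2}$. The bounds on pulls and batches follow from the values of $n$, $m$ and $J$. Every pull lies in $\mathbb B(x,3Kr)\subseteq\mathbb B(x^*,4Kr)$. ∎

### 3.2 Analysis of the CN Algorithm

Let $K<\sqrt2$. Fix $\eta\in(0,1/4)$ so small that
$$\beta:=\sqrt{(K+\eta)^2-(1-\eta)^2}<1.$$
Put $\beta_1=(1+\beta)/2$ and $\delta=\min\{\eta,1-\beta\}/8$. Let $e_1,\dots,e_d$ be the standard basis.

> **Algorithm 1: Chord Narrowing.** Starting from the initial state, repeat until time runs out:
> 1. Compute $y_\pm=\mathrm{Support}_\delta(x,\tau,r;\pm e_1)$ and $s=\|y_+-y_-\|/2$.
> 2. Replace the state by $x'=(y_++y_-)/2$, $\ \tau'=\tau-(1-\beta_1^q)L(s/2)^q$, $\ r'=2s$.

*Proof of Theorem 1.* With probability at least $1-1/T$, the initial estimate is accurate and every completed call on a valid state satisfies (4). We work on this event. We show by induction that every state is $\delta$-valid and has $\rho(\tau)\ge r/8$. The initial state has both properties.

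Write $\rho=\rho(\tau)$, so that $\delta r\le\eta\rho$. By (4), $\|y_\pm-x^*\|\le(K+\eta)\rho$ and $s\ge(1-\eta)\rho$. In particular $\rho/2\le s\le2\rho$. The parallelogram law gives
$$\|x'-x^*\|^2=\tfrac12\|y_+-x^*\|^2+\tfrac12\|y_--x^*\|^2-s^2\le\beta^2\rho^2 .$$
The new radius $\rho'=\rho(\tau')$ satisfies
$$\beta_1^q\rho^q\le(\rho')^q\le\big(1-4^{-q}(1-\beta_1^q)\big)\rho^q.\tag{6}$$
Since $\rho\le r'\le4\rho\le20$ and $\beta_1\ge1/2$, we get $r'/8\le\rho'\le r'$. Also $\delta r'\le(\beta_1-\beta)\rho$, so
$$\mathbb B(x',\delta r')\subseteq\mathbb B(x^*,\beta_1\rho)\subseteq S_{\tau'}.$$
This completes the induction.

By (6), $\rho$ decreases geometrically, and $r$ stays within a factor 8 of $\rho$. So each dyadic range of scales contains at most $C$ iterations. Lemma 1 and Proposition 1, with $N=Cd^2\ell^2$, give the regret bound.

An iteration uses at most $C$ batches and at least $cr^{-2q}$ pulls, so time runs out within $C\ell$ iterations. To enforce the batch bound on the failure event too, CN pulls the origin once that many iterations have passed. ∎

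### 3.3 Analysis of the CE Algorithm

We first show that a measure with no heavy small ball has two heavy balls that are far apart.

**Lemma 2.** *Let $\mu$ be a probability measure on $\mathbb B(0,R)$, where $R\ge1$. Let $a\ge1$ and*
$$0<p_0<\frac1{2\big(e+d\,a^d\log(2dR)\big)} .$$
*Suppose every ball of radius $1/2$ has mass less than $p_0$. Then there are two balls of a common radius $s$, each of mass at least $p_0$, whose centers are more than $2as$ apart.*

*Proof.* Normalize volume so that the unit ball has volume 1. Let
$$s(x)=\min\{s:\mu(\mathbb B(x,s))\ge p_0\}.$$
This function is 1-Lipschitz and larger than $1/2$. The open ball of radius $s(x)$ about $x$ has mass at most $p_0$. Put $\phi(x)=\min\{s(x),dR\}$ and $U=\mathbb B(0,(d+1)R)$.

Suppose the conclusion fails. Then $\{x:s(x)\le t\}$ has diameter at most $2at$ for every $t$. By (F4), its volume is at most $(at)^d$. Since
$$\phi(x)^{-d}=(dR)^{-d}+d\int_{1/2}^{dR}t^{-d-1}\,\mathbb I\{s(x)\le t\}\,\mathrm dt,$$
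we obtain
$$\int_U\phi(x)^{-d}\,\mathrm dx\le e+d\,a^d\log(2dR).\tag{7}$$

Now fix $z\in\mathbb B(0,R)$ and a unit vector $\omega$. Let $t_\omega\in(0,dR]$ be the first $t$ with $\phi(z+t\omega)=t$. For $0<t<t_\omega$, the point $z+t\omega$ lies in $U$, and
$$t<\phi(z+t\omega)\le2t_\omega-t\le t_\omega^2/t .$$
In polar coordinates about $z$, with $\omega$ uniform on the sphere, this gives
$$\int_U\mathbb I\{\|x-z\|<\phi(x)\}\,\phi(x)^{-d}\,\mathrm dx\ \ge\ \mathbb E_\omega\Big[d\int_0^{t_\omega}\frac{t^{2d-1}}{t_\omega^{2d}}\,\mathrm dt\Big]=\frac12 .$$
Integrating over $z\sim\mu$ yields $\frac12\le p_0\int_U\phi^{-d}$. Together with (7), this contradicts the choice of $p_0$. ∎

For the rest of this section let $K\ge\sqrt2$, and set
$$\epsilon=\frac1{10d},\qquad w_1=w+3K^2\epsilon,\qquad A_1=\sqrt{1+w_1^2},$$
$$p_0=\frac1{3\big(e+dA_1^d\log(4dK)\big)},\qquad p=\epsilon p_0 .$$
Since $A_1\le A(1+3K^2\epsilon)$, we have $A_1^d\le e^{K^2}A^d$. Therefore
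$$1/p\le(2d)^CA^d.\tag{8}$$
For a point $y$, a unit vector $\theta$ and $b>0$, define the cap
$$\Lambda_b(y,\theta)=\big\{v:\|y-v\|\le(K+\epsilon)b,\ \langle y-v,\theta\rangle\ge(1-\epsilon)b\big\}.$$

**Lemma 3.** *For every probability measure $\mu$ on a ball of radius $2Kb$, at least one of the following holds.*

*(a) Some ball of radius $(1-\epsilon)b$ has mass at least $p$.*

*(b) There is a unit vector $\theta$ such that $\mu(\Lambda_b(y,\theta))\le1-p$ for every $y$.*

*Proof.* By scaling and translation, take $b=1$ and center the ball at the origin. Suppose (a) fails. Apply Lemma 2 with $a=A_1$ and $R=2K$. It gives balls $\mathbb B(x_\pm,s)$ of mass at least $p_0$ with $\|x_+-x_-\|>2A_1s$. Let $\theta$ be the direction of $x_+-x_-$.

Suppose that $\mu(\Lambda_1(y,\theta))>1-p$ for some $y$. Each of the two sets $\Lambda_1(y,\theta)\cap\mathbb B(x_\pm,s)$ then has mass at least $p_0/2$. Let $V_\pm$ be distributed as $\mu$ conditioned on these sets, and let $m_\pm=\mathbb EV_\pm$.

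Since (a) fails, $\mathbb P(\|V_\pm-m_\pm\|\le1-\epsilon)\le2\epsilon$. With $\sigma=1-2\epsilon$, this gives
$$\mathbb E\|V_\pm-m_\pm\|^2\ge(1-\epsilon)^2(1-2\epsilon)\ge\sigma^2 .$$
As $\mathbb E\|V_\pm-x_\pm\|^2\le s^2$, it follows that $\|m_\pm-x_\pm\|^2\le s^2-\sigma^2$. Hence
$$\langle m_+-m_-,\theta\rangle\ge2A_1s-2\sqrt{s^2-\sigma^2}\ge2w_1\sigma .$$
The last step is the Cauchy–Schwarz inequality $w_1\sigma+\sqrt{s^2-\sigma^2}\le A_1s$.

Because $V_+$ lies in the cap, $\langle y-m_+,\theta\rangle\ge\sigma$. So $\|y-m_-\|\ge(1+2w_1)\sigma$. Because $V_-$ also lies in the cap, (2) gives
$$(K+\epsilon)^2\ge\mathbb E\|y-V_-\|^2\ge\sigma^2\big((1+2w_1)^2+1\big)\ge\sigma^2K^2(1+12\epsilon).$$
But $(K+\epsilon)^2/\sigma^2\le K^2(1+9\epsilon)$ for $\epsilon\le1/10$. This contradiction proves (b). ∎

Set $\delta=\epsilon/(6K)$ and $\delta'=\delta/\sqrt d$. In state $(x,\tau,r)$, let $h=L(\delta r)^q/3$. To *test* a point $u$, pull each of the $2d$ arms $u\pm\delta re_i$ exactly $\lceil6\ell/h^2\rceil$ times. The test passes if all $2d$ sample means are at most $\tau-2h$.

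> **Algorithm 2: Cap Elimination.** Starting from the initial state, repeat the following *attempt* until time runs out.
>
> For each guess $b\in\{r/2+k\delta r:k=0,1,\dots\}\cap[r/2,r]$, let $V\subseteq\mathbb B(x,Kr)$ be a $\delta r$-net of this ball with $|V|\le(3K/\delta)^d$. While $V\neq\emptyset$, apply Lemma 3 to the uniform measure on $V$:
> 1. If (a) holds, test the center $u$ of the ball. If the test passes, end the attempt with the new state $(u,\tau-h,r)$. Otherwise delete the points of $V$ in the ball.
> 2. If (a) fails, take $\theta$ from (b), compute $y=\mathrm{Support}_{\delta'}(x,\tau,r;\theta)$, and replace $V$ by $V\cap\Lambda_b(y,\theta)$.
>
> If all guesses are exhausted, end the attempt with the new state $(x,\tau,r/2)$.

*Proof of Theorem 2.* With probability at least $1-1/T$, the initial estimate is accurate, every sample mean in a test is within $h$ of its expectation, and every completed call on a valid state satisfies (4). We work on this event and show that all states are $\delta'$-valid.

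*A passed test gives a valid state.* The points $u\pm\delta re_i$ lie in $S_{\tau-h}$. By convexity, so does $\mathbb B(u,\delta r/\sqrt d)$.

*Exhausting the guesses gives a valid state.* It suffices to show that some test passes whenever $\rho=\rho(\tau)\ge r/2$. Take a guess with $b\le\rho\le b+\delta r$, and a net point $v^*$ within $\delta r$ of $x^*$. Note that $\epsilon b\ge3K\delta r$. We claim that $v^*$ is never deleted under this guess.

In step 2, (4) gives
$$\|y-v^*\|\le Kb+(K+2)\delta r\le(K+\epsilon)b,\qquad\langle y-v^*,\theta\rangle\ge b-2\delta r\ge(1-\epsilon)b .$$
So $v^*$ is kept.

In step 1, suppose the ball contains $v^*$. Every test arm is then within $(1-\epsilon)b+2\delta r\le\rho-\delta r$ of $x^*$. Its loss is at most
$$f^*+L(\rho-\delta r)^q\le\tau-L(\delta r)^q=\tau-3h .$$
So the test passes. This proves the claim.

Each step that does not end the attempt deletes at least a fraction $p$ of $V$. The loop therefore stops within $1+p^{-1}d\log(3K/\delta)$ steps. Under the guess above, it can stop only by passing a test.

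*Counting pulls.* At scale $r$ we have $0\le\tau-f^*\le Lr^q$, and each passed test lowers $\tau$ by $h$. So there are at most $1+3\delta^{-q}$ attempts at that scale. Each attempt has at most $1/\delta$ guesses. Each step makes at most $(2d)^C\ell^2r^{-2q}$ pulls.

By (8), the total number of pulls at scale $r$ is at most $(2d)^CA^d\ell^2r^{-2q}$. A tested center is within $r$ of $V$, so all pulls lie in $\mathbb B(x^*,4Kr)$. Proposition 1 finishes the proof. ∎

## 4 Lower Bound Analysis

Sections 4.1 and 4.2 prove the exponential term in Theorem 3. Section 4.3 proves the linear term, and Section 4.4 proves Theorem 4.

### 4.1 The instances

Let $K>\sqrt2$, so that $w>0$. Put $H=1+2A/(K-1)$. Then
$$t+2A\le Kt\qquad\text{for all }t\ge H.\tag{9}$$
For $z\in\mathbb B(0,A)$, let $Q_z=\operatorname{conv}(\{z\}\cup\mathbb B(0,w))$ be the ice-cream cone with apex $z$. Define
$$F_z(x)=\max\Big\{\min\{\|x-z\|,1\},\ \ \min\{\operatorname{dist}(x,Q_z),H\},\ \ \|x\|-A,\ \ \frac{\|x-z\|}K\Big\}.$$
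The reference function, which does not depend on $z$, is
$$\bar F(x)=\max\big\{1,\ \min\{\|x\|-w,H\},\ \|x\|-A\big\}.$$

**Proposition 2.** *The function $F_z$ is quasiconvex and 1-Lipschitz, and $\|x-z\|/K\le F_z(x)\le\|x-z\|$.*

*Proof.* Each of the four terms is 1-Lipschitz and is a nondecreasing function of a convex function. Their maximum is therefore 1-Lipschitz and quasiconvex. Each term is at most $\|x-z\|$, because $z\in Q_z$ and $\|z\|\le A$. The fourth term gives the lower bound. ∎

**Proposition 3.** *Write $x=t\omega$ with $t\ge0$ and $\|\omega\|=1$.*

1. *We have $|F_z(x)^q-\bar F(x)^q|\le H^q$.*
2. *If $z\notin\mathbb B(x,1)\cup\mathbb B(w\omega,1)\cup\mathbb B(-w\omega,1)$, then $F_z(x)=\bar F(x)$.*

*Proof.* **Item 1.** If $t\ge H+A$, then (9) gives $\|x-z\|\le t+A\le K(t-A)$, so $F_z(x)=\bar F(x)=t-A$. If $t\le H+A$, then $\|x-z\|\le H+2A\le KH$, so both values lie in $[0,H]$.

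**Item 2.** Since $A^2=1+w^2$, the hypothesis gives
$$1<\|z\mp w\omega\|^2\le1+2w\big(w\mp\langle z,\omega\rangle\big).$$
Thus $|\langle z,\omega\rangle|<w$. It follows that $\mathbb B(0,w)\subseteq Q_z\subseteq\{v:\langle v,\omega\rangle\le w\}$, and so $\operatorname{dist}(x,Q_z)=\max\{t-w,0\}$. Also $\|x-z\|>1$. Hence the maximum of the first three terms of $F_z(x)$ equals $\bar F:=\bar F(x)$.

It remains to show that $\|x-z\|\le K\bar F$. If $t-w\ge H$, then $\bar F\ge H$, and (9) gives $\|x-z\|\le\bar F+2A\le K\bar F$. Otherwise $t\le\bar F+w$. Using $\bar F\ge1$ and (2),
$$\|x-z\|^2\le t^2+2tw+A^2=(t+w)^2+1\le(\bar F+2w)^2+1\le K^2\bar F^2 .\qquad∎$$

### 4.2 The information-theoretical argument

*Proof of the exponential term in Theorem 3.* Set
$$\Delta=\min\Big\{LA^{-q},\ H^{-q}\sqrt{A^d/(12T)}\Big\},\qquad s=(\Delta/L)^{1/q}\le1/A .$$
Let $f_z(x)=\Delta F_z(x/s)^q$ and $\bar f(x)=\Delta\bar F(x/s)^q$. By Proposition 2, $f_z$ belongs to $\mathcal Q_d$, with minimizer $sz$ and minimum zero.

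Fix a policy. Let $\mathbb P_z$ and $\bar{\mathbb P}$ be the laws of its history under $f_z$ and $\bar f$. Draw $z$ uniformly from $\mathbb B(0,A)$. A fixed unit ball contains $z$ with probability at most $A^{-d}$, and $\bar{\mathbb P}$ does not depend on $z$. By the chain rule and Proposition 3,
$$\mathbb E_z\,D_{kl}(\bar{\mathbb P}\,\|\,\mathbb P_z)=\frac12\sum_{t=1}^T\bar{\mathbb E}\,\mathbb E_z\big(f_z(x_t)-\bar f(x_t)\big)^2\le\frac32T\Delta^2H^{2q}A^{-d}\le\frac18 .$$
Here $\mathbb E_z$ denotes the average over $z$. Pinsker's and Jensen's inequalities give $\mathbb E_z\,D_{TV}(\bar{\mathbb P},\mathbb P_z)\le1/4$. Therefore, for each $t$,
$$\mathbb E_z\,\mathbb P_z\big(\|x_t/s-z\|\le\tfrac12\big)\le(2A)^{-d}+\tfrac14\le\tfrac34 .$$
Outside this event $f_z(x_t)\ge2^{-q}\Delta$. So for some $z$ the expected regret is at least
$$2^{-q-2}T\Delta\ge c\min\{T,A^{d/2}\sqrt T\}.\qquad∎$$

**Remark 2.** Without quasiconvexity, an argument in the style of [6] works for every $K>1$. Draw $z$ uniformly from the unit sphere, and take
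$$\bar F(x)=\max\Big\{\sqrt{(1+\|x\|^2)/K},\ \|x\|-1\Big\}.$$
Let $F_z(x)$ be $\bar F(x)$ clipped to the interval $[\|x-z\|/K,\|x-z\|]$. Clipping never occurs for $\|x\|\ge C$. At any $x=t\omega$ it requires $|\langle z,\omega\rangle|>1-1/K$, which has probability at most $2e^{-cd}$. The proof above then gives regret at least $c\min\{T,e^{cd}\sqrt T\}$.

### 4.3 The linear term

We use the van Trees inequality [22]. Suppose the likelihood is absolutely continuous in each coordinate of $z\in[-a,a]^d$, with Fisher information matrix $I(z)$. Give the coordinates independent priors with density $a^{-1}\cos^2(\pi z_i/(2a))$. Then every estimator $\hat z$ satisfies
$$\mathbb E\|\hat z-z\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}I(z)+\pi^2d/a^2}.$$

*Proof of the linear term in Theorem 3.* Let $K>1$. Define $r$ by $r^{2q}=\min\{1,d^2/T\}$, and put $a=r/\sqrt d$. For $z\in[-a,a]^d$, let
$$f_z(x)=\lambda\max\{\|x-z\|,\ K(\|x\|-r)\}^q .$$
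This function is convex. Since $\|z\|\le r$, it belongs to $\mathcal Q_d$.

If $\|x\|\ge r(K+1)/(K-1)$, then $f_z(x)$ does not depend on $z$. For every other $x$, it is $Cr^{q-1}$-Lipschitz in $z$. So the likelihood of each history is Lipschitz in $z$. For almost every $z$, the score is the martingale sum $\sum_t\xi_t\nabla_zf_z(x_t)$. Hence
$$\operatorname{tr}I(z)\le CTr^{2q-2}\le Cd^2/r^2 .$$

Let $\hat z$ be the projection of $x_t$ onto the cube. The van Trees inequality gives $\mathbb E\|\hat z-z\|^2\ge cr^2$. Since $\|\hat z-z\|\le\min\{2r,\|x_t-z\|\}$, we get $\mathbb E\|x_t-z\|\ge cr$. By Jensen's inequality, the average regret is at least $cTr^q=c\min\{T,d\sqrt T\}$.

For $K\le\sqrt2$ we have $A=1$, so this bound and Section 4.2 together prove Theorem 3. ∎

### 4.4 Lower bound with communication constraints

*Proof of Theorem 4.* Let $\beta=\min\{K,2\}^{-1/2}$, $\eta=(1/\beta-1)/2$ and $a=\eta(1-\beta)$. Draw $u_0,u_1,\dots$ independently and uniformly from the unit ball. For $j\in\mathbb Z$, put
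$$z_j=\sum_{0\le i<j}a\beta^iu_i,\qquad z=\lim_{j\to\infty}z_j .$$
Then $\|z-z_j\|\le\eta\beta^j$ for all $j$, and $\|z\|\le1$. Define
$$F(x)=\sup_{j\in\mathbb Z}\ \beta^j\,\mathbb I\{\|x-z_j\|>(1+\eta)\beta^j\}.$$
The sublevel sets of $F$ are intersections of balls, so $F$ is quasiconvex. The $j$-th term vanishes if $\|x-z\|\le\beta^j$. It equals $\beta^j$ if $\|x-z\|>(1+2\eta)\beta^j=\beta^{j-1}$. Thus $\beta^2\|x-z\|\le F(x)\le\|x-z\|$, and $f=LF^q$ belongs to $\mathcal Q_d$.

Let $F^{(j)}$ be the supremum over indices at most $j$. It depends only on $u_0,\dots,u_{j-1}$, and
$$\|x-z\|>\beta^{j-1}\quad\Longrightarrow\quad F(x)=F^{(j)}(x)\ge\beta^j.\tag{10}$$

Let $k$ be the least integer with $\beta^{k-1}\le a(2T)^{-1/d}$. Consider an auxiliary game, with the same noise and internal randomness, in which batch $m$ has mean loss $L(F^{(mk)})^q$. Call a pull $x_t$ in batch $m$ *close* if $\|x_t-z\|\le\beta^{mk-1}$.

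Condition on all the randomness except $u_{(m-1)k}$. This fixes the times and arms of batch $m$ in the auxiliary game. It leaves $z$ uniform on a ball of radius $a\beta^{(m-1)k}$. Therefore
$$\mathbb P(t\text{ is in batch }m\text{ and }x_t\text{ is close})\le\Big(\frac{\beta^{k-1}}a\Big)^d\,\mathbb P(t\text{ is in batch }m),$$
and the first factor on the right is at most $1/(2T)$.

Summing over $m$ and $t$ shows that, with probability at least $1/2$, no pull is close. On this event, (10) and induction on the batches show that the auxiliary game coincides with the real one. Every pull then has regret at least $L\beta^{qMk}$.

By minimality of $k$, we have $\beta^k>a\beta^2(2T)^{-1/d}$. So for some realization of $(u_i)$ the expected regret is at least
$$\frac L2\Big(\frac{a\beta^2}2\Big)^{qM}T^{1-qM/d}.\qquad∎$$

## 5 Conclusion

For quasiconvex nondegenerate losses in Euclidean space, the curse of dimensionality begins exactly when $L/\lambda$ exceeds $2^{q/2}$. Below this value, the exponential factor in the bound for GN can be replaced by $d$, at the price of $\Theta(\log T)$ batches. Above it, the optimal exponential factor is $A^{d/2}$. We have not determined the power of $d$ that multiplies $A^{d/2}$ for $K\ge\sqrt2$, or whether the factor $\log T$ is needed.
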